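# Prophets with Position Advice: Two Exact Consistency–Robustness Frontiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Nourmohammadi, Cao, Sun, and Tan showed that an untrusted prediction of the best candidate's position helps in the ordinal secretary problem, and suggested extending their framework to prophet inequalities. We determine how far it extends for a single selection. Values are independent, have known distributions, and arrive in a fixed order. Robustness is required for every prediction fixed before the values are drawn.

For the probability of selecting the maximum of atomless values, the optimal worst-case consistency at robustness $\gamma\le 1/e$ is
$$e^{W_0(-\gamma)}+\gamma-\Big(\sqrt{1/e}-\sqrt{1/e-\gamma}\Big)^2,$$
where $W_0$ is the principal Lambert function. For $0<\gamma<1/e$, this lies strictly between their deterministic and randomized guarantees. The first is therefore attainable on every such sequence, and the second is not.

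For the expected selected value, the optimal worst-case consistency at robustness $\gamma\le 1/2$ is $(1+\gamma+\sqrt{1-2\gamma})/2$. In particular, the optimal prophet ratio $1/2$ is compatible with consistency $3/4$, and even a prediction of all the values cannot improve on this.

## 1 Introduction

In *ordinal secretaries with advice* (OSA), introduced by Nourmohammadi et al. (2026), candidates arrive in uniformly random order and the algorithm is told where the best one is supposed to be. Its success probability when the advice is right is its *consistency*. Its success probability under an arbitrary predicted position is its *robustness*. That paper gives a deterministic algorithm, D-WNA, and a better randomized one, R-WNA-$\psi$. It closes by asking about optimality among all algorithms, and by proposing prophet inequalities as a further application.

Balkanski et al. (2026) recently settled optimality in random order. In particular, they obtain consistency approaching $2/e$ at robustness approaching $1/e$. Uniform order makes advice cheap to follow. A given position is rarely a best-so-far candidate, so a wrong prediction rarely points at anything tempting.

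In the prophet setting, the values are independent with arbitrary known distributions, and this protection disappears. A position may hold a best-so-far candidate with certainty and still hold the maximum only with moderate probability. Following the advice there can destroy robustness, while ignoring it costs a constant amount of consistency. This leads to our question: *how much of the benefit of position advice survives for arbitrary independent values?*

### 1.1 Our Contribution

We answer the question for both standard objectives, with algorithms and matching impossibility results that cover all randomized algorithms. Robustness refers to predictions fixed in advance, and all bounds are worst-case over instances and horizons.

**Selecting the best.** Theorem 1 gives the frontier for atomless values. It equals the random-order frontier minus $(\sqrt{1/e}-\sqrt{1/e-\gamma})^2$. Thus the two settings have the same optimal ratio $1/e$ without advice, but are separated once advice is present. At robustness $1/e$, the best consistency is only $1/e$. Proposition 1 places the frontier strictly between the guarantees of D-WNA and R-WNA-$\psi$ for $0<\gamma<1/e$.

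**Expected value.** Theorem 2 gives the frontier for nonnegative integrable values. Here advice helps even at optimal robustness, since $1/2$-robustness is compatible with $3/4$-consistency. The algorithm also tolerates wrong predictions chosen adaptively from the values seen so far. The main step is an instance-wise bound (Theorem 3), which charges the cost of distrusting correct advice to the slack in the classical prophet inequality.

**Extensions.** For expected value, we show that richer advice cannot improve the frontier and that randomization is necessary to reach it. We also show that a prediction that is right with known probability $\alpha$, independently of the values, and otherwise uses no future values, gives the tight ratio $1/(2-\alpha)$.

Both of our algorithms need to learn the predicted position only when it arrives.

### 1.2 Related Work

Without advice, the optimal ratio for expected value is $1/2$ (Krengel and Sucheston 1978), and a single threshold attains it (Samuel-Cahn 1984). The optimal worst-case probability of selecting the maximum of independent values is $1/e$ (Allaart and Islas 2016; Esfandiari et al. 2020). The latter problem includes stopping on the last success (Bruss 2000), of which the secretary problem is an instance.

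**Secretaries with position advice.** The closest works are Nourmohammadi et al. (2026) and Balkanski et al. (2026). The latter proves that the optimal random-order consistency at robustness $\gamma<1/e$ tends to $e^{W_0(-\gamma)}+\gamma$. That expression reappears in Theorem 1. What is new there is the correction term and the proof that it is exact for independent sequences. Dütting et al. (2021) and Eberle and Lindermayr (2026) study stochastic signals about the best candidate.

**Prophets with predictions.** Bai et al. (2025) and Kehne and Kesselheim (2025) consider i.i.d. values with an untrusted prior. Har-Peled, Harb, and Livanos (2024) allow queries to a reliable oracle about the future. Brüstle, Cohen, and Leonardi (2026) consider a prediction of the maximum *value* that is promised never to overestimate. The constants $3/4$ and $1/(2-\alpha)$ also occur in their work, where $\alpha$ is an approximation factor. Their promise makes it safe to reject everything below the prediction, and position advice offers no such safe action. Without the promise, they show that consistency and robustness sum to at most one. Proposition 2(iii) is the analogue of that observation for positions.

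## 2 BC-PPA: An Optimal Algorithm for Selecting the Best

We first define the model, which we call *prophets with position advice* (PPA). We then give an algorithm for the best-choice objective and prove it Pareto-optimal.

### 2.1 Problem Statement of PPA

Independent nonnegative values $X_1,\dots,X_N$ with known distributions are revealed in this order. An algorithm may accept at most one, at its arrival. Let $M=\max_iX_i$, and let $o$ be the smallest index with $X_o=M$. We call $X_i$ a *record* if it strictly exceeds all earlier values.

The algorithm receives a prediction $p\in\{1,\dots,N\}$ and obtains a payoff $\mathsf{ALG}(p)$. We consider two objectives.

- **Best choice.** The distributions are atomless. The payoff is $1$ if position $o$ is accepted and $0$ otherwise, and $\mathsf{OPT}=1$.
- **Expected value.** The payoff is the accepted value, or $0$ if there is none, and $\mathsf{OPT}=\mathbb E M\in(0,\infty)$.

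An algorithm is **$\eta$-consistent** and **$\gamma$-robust** if, on every instance,
$$\mathbb E[\mathsf{ALG}(o)]\ge\eta\,\mathsf{OPT},\qquad \mathbb E[\mathsf{ALG}(p)]\ge\gamma\,\mathsf{OPT}\quad\text{for every fixed }p .$$
These are the requirements imposed in OSA, with the random order replaced by random values.

### 2.2 The Threshold Rule

Write $c=1/e$ and $\Phi(x)=x\ln(1/x)$. The function $\Phi$ increases on $(0,c]$, decreases on $[c,1]$, and satisfies $\Phi(c)=c$. The next fact is standard; see Esfandiari et al. (2020).

**Lemma 1.** *Suppose that, with probability $g>0$, none of a finite family of independent events occurs. Then exactly one occurs with probability at least $\Phi(g)$.*

*Proof.* If the events have probabilities $q_i$, the probability in question is $g\sum_i\frac{q_i}{1-q_i}\ge g\sum_i\ln\frac1{1-q_i}=\Phi(g)$. ∎

Let $M_i=\max_{j\le i}X_j$, with $M_0=-1$, and define
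$$G_i(y)=\Pr[X_j\le y\text{ for all }j>i],\qquad \pi_i=G_i(M_i).$$
Thus $\pi_i$ is the conditional probability that the maximum has already appeared, and $\pi_0=0$.

**Definition 1 (Fallback).** The *fallback after position $i$* accepts the first later value above a threshold. If $\pi_i\ge c$, the threshold is $M_i$. Otherwise it is a number $y>M_i$ with $G_i(y)=c$.

By Lemma 1, the fallback succeeds with conditional probability at least $\Phi(\max\{\pi_i,c\})$.

### 2.3 The Algorithm and Its Trade-off

Fix $\gamma\in(0,c]$. Let $a\le c\le b$ be the solutions of $\Phi(x)=\gamma$, so that $b=e^{W_0(-\gamma)}$. Put
$$\varepsilon=c-\gamma,\qquad \ell=(\sqrt c-\sqrt\varepsilon)^2 .$$
For $0\le x<c$, the AM–GM inequality gives
$$x-\frac{\varepsilon x}{c-x}=c+\varepsilon-(c-x)-\frac{c\varepsilon}{c-x}\le\ell . \tag{1}$$
When $\varepsilon>0$, equality holds at $x=c-\sqrt{c\varepsilon}$.

> **Algorithm 1: Best choice for PPA (BC-PPA)**
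>
> **Inputs:** prediction $p$; robustness target $\gamma$. Choose $T$ with $\Pr[M\le T]=b$.
>
> 1. Among positions $1,\dots,p$, accept the first value above $T$.
> 2. If there is none and $X_p$ is a record, let $q_p=\Pr[X_p>M_{p-1}\mid M_{p-1}]$. If $\pi_p\ge c$, accept $X_p$. Otherwise accept it with probability $\min\big\{1,\frac{\varepsilon}{q_p(c-\pi_p)}\big\}$.
> 3. If nothing has been accepted, run the fallback after position $p$.

The factor $1/q_p$ makes the algorithm more willing to follow a prediction that was unlikely to hit a record by accident.

**Theorem 1.** *Consider the best-choice objective with independent atomless values, and let $\gamma\in(0,1/e]$. Define*
$$\eta_{\rm BC}(\gamma)=b+\gamma-\ell .$$
*(i) BC-PPA is $\gamma$-robust and $\eta_{\rm BC}(\gamma)$-consistent.*

*(ii) No $\gamma$-robust algorithm has larger consistency over all such instances.*

### 2.4 Proof of Theorem 1(i)

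**Robustness.** Fix $p$. Let $g=G_p(T)$ and $h=\Pr[M_p\le T]$, so that $gh=b$ and $g\ge b\ge c$. The algorithm succeeds if exactly one of the first $p$ values exceeds $T$ and no later value does. By Lemma 1, this has probability at least $g\Phi(h)$.

We claim that, given $M_p\le T$, the algorithm succeeds with probability at least $\Phi(g)$. Condition also on $X_1,\dots,X_{p-1}$, and put $z=G_p(M_{p-1})$. Then $z\le\pi_p\le g$.

- **Case $z\ge c$.** A record is accepted and wins with probability $\pi_p\ge c\ge\Phi(g)$. After a non-record, the fallback wins with probability at least $\Phi(z)\ge\Phi(g)$.
- **Case $z<c$.** After a non-record, the fallback wins with probability at least $c$. A record with $\pi_p\ge c$ also wins with probability at least $c$. At any other record, steps 2 and 3 win with probability at least $c-\varepsilon/q_p$. Conditioning on $X_p\le T$ can only decrease the probability of a record, so that probability is at most $q_p$. The success probability is therefore at least $c-\varepsilon=\Phi(b)\ge\Phi(g)$.

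The total is at least $g\Phi(h)+h\Phi(g)=\Phi(gh)=\gamma$.

**Consistency.** With $p=o$, the algorithm can fail in two ways. It may stop before $o$. This requires two values above $T$, and so has probability at most $1-b-\gamma$ by Lemma 1.

It may also reject $X_o$ in step 2. Define
$$r_i=\Big(1-\frac{\varepsilon}{q_i(c-\pi_i)}\Big)^+$$
if $X_i$ is a record with $\pi_i<c$, and $r_i=0$ otherwise. A record at $i$ is the maximum with conditional probability $\pi_i$. Hence the second failure has probability at most $\sum_i\mathbb E[\pi_ir_i]$. We show that
$$\mathbb E\big[\pi_ir_i+(\ell-\pi_i)^+\,\big|\,X_1,\dots,X_{i-1}\big]\le(\ell-\pi_{i-1})^+ . \tag{2}$$
Since $\pi_0=0$, summing (2) bounds this failure probability by $\ell$, as required.

Write $q=q_i$ and $z=G_i(M_{i-1})$, so that $\pi_{i-1}=(1-q)z$. With probability $1-q$ there is no record and $\pi_i=z$. At a record, $\pi_i=x$ for some $x\ge z$. It suffices to prove, for each such $x$, that
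$$(1-q)(\ell-z)^++q\big[(\ell-x)^++xr_i\big]\le\big(\ell-(1-q)z\big)^+ . \tag{3}$$

If $x\le\ell$, then $z\le\ell$ and the bracket is at most $\ell$. The left side is then at most $(1-q)(\ell-z)+q\ell=\ell-(1-q)z$.

If $x>\ell$, then (1) gives $qxr_i\le(\ell-(1-q)x)^+$. For $z\ge\ell$, this proves (3) because $x\ge z$. For $z<\ell$, it gives $qxr_i\le q\ell$, and the previous computation applies. ∎

### 2.5 Pareto-Optimality of BC-PPA

We now prove Theorem 1(ii). By continuity we may assume $\gamma<c$, since a $c$-robust algorithm is robust at every smaller level.

**The instance.** Let $u=c-\sqrt{c\varepsilon}\in(0,c)$, and number the positions $0,\dots,n$. Define $\delta$ by $(1-\delta)^n=u$, and put $\kappa=\delta/(1-\delta)$.

Position $0$ is always *active*, and every other position is active independently with probability $\delta$. The value at position $i$ is uniform on $[i+1,i+2]$ if it is active and uniform on $[0,1]$ otherwise. The maximum is thus at the last active position. An active position $i$ is the last one with probability $g_i=(1-\delta)^{n-i}$.

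Note that $g_i-g_{i-1}=\delta g_i=\kappa g_{i-1}$. For $A\in[u,1]$, comparison with an integral gives
$$u+\sum_{i=1}^n(g_i-g_{i-1})\min\Big\{1,\frac A{g_{i-1}}\Big\}\le u+(1+\kappa)\int_u^1\min\Big\{1,\frac Ax\Big\}dx\le A+\Phi(A)+\kappa. \tag{4}$$

**A bound for every stopping rule.** We use variables in the style of Buchbinder, Jain, and Singh (2014). For a randomized stopping rule, let $s_i$ be the probability that position $i$ is active and accepted, and let $f_i=1-\sum_{j<i}s_j$. The rule reaches position $i$ with probability at most $f_i$, so $s_i\le\delta f_i$ for $i\ge1$.

It follows that $A_i=f_ig_{i-1}$ is nondecreasing for $1\le i\le n+1$. Also $s_0g_0=u-A_1$, and $s_ig_i=(1+\kappa)A_i-A_{i+1}$ for $i\ge1$. The success probability is therefore
$$S=u+\kappa\sum_{i=1}^nA_i-A_{n+1}.$$

Let $1\le k\le n$ satisfy $\kappa(n-k)\le1$. Monotonicity gives
$$\kappa\sum_{i=k+1}^nA_i-A_{n+1}\le(\kappa(n-k)-1)A_{n+1}\le(\kappa(n-k)-1)A_k .$$
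Moreover, $A_i\le\min\{g_{i-1},A_k\}$ for $i\le k$, and $A_k\le g_{i-1}$ for $i>k$. Hence $S\le u+\kappa\sum_{i=1}^n\min\{g_{i-1},A_k\}-A_k$. By (4),
$$S\le\Phi(A_k)+\kappa\qquad\text{whenever }\kappa(n-k)\le1\text{ and }A_k\ge u. \tag{5}$$

Now fix a $\gamma$-robust algorithm and take $n$ large.

- **The prediction is $p=0$.** A rule that skips position $0$ has $A_n\ge A_1=u$, so by (5) it succeeds with probability at most $c+\kappa$. If the algorithm accepts position $0$ with probability $s$, then $\gamma\le su+(1-s)(c+\kappa)$. Thus $s\le(\varepsilon+\kappa)/(c-u)$. The event $o=0$ contributes $su$ to the consistency.

- **The prediction is $p\ge1$.** Let $b_n>b$ solve $\Phi(b_n)=\gamma-\kappa$. We claim that the rule used for prediction $p$ has $A_p\le b_n$. Otherwise $g_p\ge A_p>b$, so $(n-p)\ln(1+\kappa)<\ln(1/b)<1$. For large $n$, uniformly in $p$, this implies $\kappa(n-p)\le1$. Then (5) gives $S<\Phi(b_n)+\kappa=\gamma$, a contradiction. Hence the event $o=p$ contributes
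$$s_pg_p\le(g_p-g_{p-1})f_p\le(g_p-g_{p-1})\min\{1,b_n/g_{p-1}\}.$$

Summing these contributions and applying (4) with $A=b_n$ yields
$$\eta\le b_n+\gamma-u+\frac{(\varepsilon+\kappa)u}{c-u}.$$
As $n\to\infty$, the right side tends to $b+\gamma-\ell$, by the equality case of (1). ∎

### 2.6 Comparison with the OSA Guarantees

In the notation of Nourmohammadi et al. (2026), $\gamma=1/(\lambda e)$, $a=I^{(\lambda)}_{\rm start}$, and $b=I^{(\lambda)}_{\rm end}$. The asymptotic consistencies of D-WNA and R-WNA-$\psi$ are
$$\eta_{\rm D}=b-a+\gamma,\qquad \eta_{\rm R}=\eta_{\rm D}+\int_0^a\frac{\varepsilon}{c-\Phi(t)}\,dt .$$

**Proposition 1.** *For every $\gamma\in(0,1/e)$, we have $\eta_{\rm D}<\eta_{\rm BC}<\eta_{\rm R}$.*

*Proof.* Let $s=1-\sqrt{\varepsilon/c}\in(0,1)$, so that $\ell=cs^2$ and $\gamma=c(2s-s^2)$. Since $\ln(1/s)<1/s-1$, we have $\Phi(\ell)=cs^2(1+2\ln(1/s))<\gamma$. As $\ell<c$, this gives $\ell<a$, which is the first inequality.

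For $x\in(0,1)$, the bound $\ln(1/x)>1-x$ gives $c-\Phi(cx)<c(1-x)^2$. Taking $x=s$ shows that $a<cs$. Therefore
$$b+\gamma-\eta_{\rm R}=\int_0^a\Big(1-\frac{\varepsilon}{c-\Phi(t)}\Big)dt<c\int_0^s\Big(1-\frac{(1-s)^2}{(1-x)^2}\Big)dx=cs^2=\ell .\qquad∎$$

For example, at $\gamma=0.3$ the three values are about $0.745$, $0.793$, and $0.825$. The random-order optimum is about $0.913$.

## 3 EV-PPA: An Optimal Algorithm for Expected Value

We state the frontier, build a subroutine that uses no advice, and then combine copies of it into an optimal algorithm.

### 3.1 The Consistency–Robustness Trade-off

**Theorem 2.** *Consider the expected-value objective with independent nonnegative integrable values, and let $\gamma\in(0,1/2]$. The largest consistency of a $\gamma$-robust algorithm is*
$$\eta_{\rm EV}(\gamma)=\frac{1+\gamma+\sqrt{1-2\gamma}}2 .$$
*Equivalently, the frontier consists of the points $(\gamma,\eta)=(2w(1-w),\,1-w^2)$ for $0<w\le1/2$.*

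Let $V_{N+1}=0$ and $V_i=\mathbb E\max\{X_i,V_{i+1}\}$. Then $V=V_1$ is the optimal online value without advice. For $\theta\in(0,1)$, put
$$K=\frac{\theta^2}{4(1-\theta)} .$$
We will twice use the inequality
$$v(\theta W-v)=\theta v(W-v)-(1-\theta)v^2\le K(W-v)^2\qquad(v,W\in\mathbb R). \tag{6}$$

Call a prediction *non-anticipating* if the event $p=i$ is determined by $X_1,\dots,X_i$ and a random seed that is independent of the values and of the algorithm. Fixed predictions are a special case.

**Theorem 3.** *For every expected-value instance and every $\theta\in(0,1)$, Algorithm 2 below satisfies*
$$\mathbb E[\mathsf{ALG}(p)]\ge\theta V\quad\text{for every non-anticipating }p,$$
$$\mathbb E[\mathsf{ALG}(o)]\ge\mathsf{OPT}-K\,(2V-\mathsf{OPT}).$$

### 3.2 Cautious Stopping Rules

Stopping before a correctly predicted position forfeits a larger value that comes later. For a randomized stopping time $t\in\{1,\dots,N,\infty\}$, we measure this by its *forward regret*
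$$\Lambda(t)=\mathbb E\Big[\big(\max_{j>t}X_j-X_t\big)^+;\ t<\infty\Big].$$
Empty maxima are $0$, and $X_\infty=0$. Define
$$R(T)=\mathbb E(M-T)^+,\qquad D=V-R(V).$$
Note that $2V-\mathbb EM=D+\mathbb E(V-M)^+\ge D$.

The next lemma adapts to unbounded values the classical bound $\mathbb EM\le2V-V^2$ for values in $[0,1]$ (Hill 1983).

**Lemma 2.** *If $R(T)\le\rho\le V\le T$ and $\rho<T$, then $D\ge(V-\rho)^2/(T-\rho)$.*

*Proof.* The case $T=V$ is immediate, so let $T>V$. Define
$$\xi_i=\min\Big\{1,\frac{(X_i-V)^+}{T-V}\Big\},\qquad x_i=\mathbb E\xi_i,\qquad x=\mathbb E\max_i\xi_i .$$
Let $r_i=\mathbb E(X_i-T)^+$ and $r=R(T)$. Then $R(V)=r+x(T-V)$.

For $W\le V$, we have $(X_i-W)^+\ge(X_i-T)^++(T-W)\xi_i$. Taking $W=V_{i+1}$ and expectations gives
$$T-V_i\le(1-x_i)(T-V_{i+1})-r_i .$$
We have $\sum_ir_i\ge r$, and independence gives $\prod_i(1-x_i)=\mathbb E\prod_i(1-\xi_i)\le1-x$. Unrolling the recursion therefore yields
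$$T-V\le\Big(T-\sum_ir_i\Big)\prod_i(1-x_i)\le(T-r)(1-x).$$
Hence $x\le(V-r)/(T-r)$, and
$$D=V-r-x(T-V)\ge\frac{(V-r)^2}{T-r}.$$
The last expression decreases in $r$ on $[0,V]$, and $r\le\rho$. ∎

If $V>0$, taking $T$ large and $\rho=R(T)<V$ shows that $D>0$. In particular, $V>\mathsf{OPT}/2$.

**Lemma 3 (Cautious rule).** *For every independent nonnegative integrable sequence and every $\theta\in(0,1)$, some randomized stopping time $t$ satisfies*
$$\mathbb EX_t\ge\theta V,\qquad \Lambda(t)\le KD .$$
*It can be chosen never to accept a zero.*

*Proof.* The case $V=0$ is trivial, so assume $V>0$. We first show that, for every $\mu>0$,
$$\max_t\big(\mu\,\mathbb EX_t-\Lambda(t)\big)\ge\mu\theta V-KD. \tag{7}$$

Let $J_i$ be the maximum on the left for the sequence $X_i,\dots,X_N$, and let $R_i$ be the function $R$ for that sequence. With $J_{N+1}=0$ and $R_{N+1}\equiv0$, backward induction gives
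$$J_i=\mathbb E\max\{\mu X_i-R_{i+1}(X_i),\,J_{i+1}\}. \tag{8}$$
Put $\beta=\mu/(1+\mu)$, so that $\mu-\beta=\mu\beta$. Let $T_i\ge0$ solve $R_i(T_i)=\beta T_i$. We prove two lower bounds on $J_i$.

First, consider accepting the first value at least $T_i$, and let $x$ be the probability of stopping. Each position is reached with probability at least $1-x$. As in Samuel-Cahn (1984), the expected value is therefore at least $xT_i+(1-x)R_i(T_i)$. By independence, the forward regret is at most $xR_i(T_i)$. Thus
$$J_i\ge\mu xT_i+\mu(1-x)\beta T_i-x\beta T_i=\mu\beta T_i .$$

Second, we show by backward induction that $J_i\ge\mu\beta V_i$. If $X_i\ge T_{i+1}$, the first entry of the maximum in (8) is at least $(\mu-\beta)X_i=\mu\beta X_i$. Otherwise the second entry is at least $\mu\beta T_{i+1}\ge\mu\beta X_i$. By induction, the second entry is also at least $\mu\beta V_{i+1}$. The maximum is thus at least $\mu\beta\max\{X_i,V_{i+1}\}$, as needed.

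Now set $T=\max\{V,T_1\}$ and $\rho=\beta T$. Then $R(T)\le\rho$ and $\mu\rho\le J_1\le\mu V$. Since $T-\rho=\rho/\mu$, inequality (6) and Lemma 2 give
$$\mu\theta V-J_1\le\mu(\theta V-\rho)\le K\,\frac{\mu(V-\rho)^2}{\rho}\le KD .$$
This proves (7).

A randomized stopping time is described by functions $\phi_i(X_1,\dots,X_i)\ge0$ with $\sum_i\phi_i\le1$. These form a convex weak-\* compact set on which $\mathbb EX_t$ and $\Lambda(t)$ are linear and continuous. The attainable pairs $(\mathbb EX_t,\Lambda(t))$ therefore form a compact convex subset of the plane.

Suppose this set missed the quadrant $[\theta V,\infty)\times(-\infty,KD]$. Strict separation would give $\mu_1,\mu_2\ge0$ with
$$\max_t\big(\mu_1\mathbb EX_t-\mu_2\Lambda(t)\big)<\mu_1\theta V-\mu_2KD .$$
By compactness, both coefficients can be perturbed to be positive, which contradicts (7).

Finally, replacing a stop at a zero by $t=\infty$ preserves the value and does not increase $\Lambda$. ∎

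### 3.3 The Algorithm

Call position $i$ *high* if $X_i\ge V_{i+1}$, and *low* otherwise. Let $\tau\le N$ be the first high position; this is the optimal stopping time without advice. Since $V_i$ is nonincreasing in $i$, a low record can occur only before $\tau$.

Let $Y_i=X_i$ at high positions and $Y_i=0$ at low ones. The sequence $Y$ is independent and has the same continuation values $V_i$. Using Lemma 3, we fix two families of cautious rules.

- **Rule $P_i$** is built for $(Y_i,\dots,Y_N)$ conditioned on $i$ being high, whenever that event has positive probability. This sequence has optimal online value $u_i=\mathbb E[X_i\mid i\text{ high}]$.
- **Rule $Q_i$** is built for $(Y_{i+1},\dots,Y_N)$, which has optimal online value $V_{i+1}$.

The right rule depends on whether the largest low value comes before $\tau$. The algorithm cannot know this at time $\tau$, so it simulates the remaining low values.

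> **Algorithm 2: Expected value for PPA (EV-PPA)**
>
> **Inputs:** prediction $p$; parameter $\theta$.
>
> 1. At time $\tau$, set $L_i=X_i$ for $i<\tau$. For $i\ge\tau$, draw $L_i$ independently from the distribution of $X_i$ conditioned on being low, with $L_i=0$ if that is impossible. Let $\sigma$ be the smallest index maximizing $L_i$.
> 2. If $\tau\le\sigma$, let $t$ be the stopping time of $P_\tau$ on $Y_\tau,\dots,Y_N$. Otherwise let $t$ be that of $Q_\sigma$ on $Y_{\sigma+1},\dots,Y_N$. If $t<p$, accept $X_t$.
> 3. On reaching $p$, if $X_p$ is a low record, accept it with probability $\min\big\{1,\frac{(1-\theta)V_{p+1}}{V_{p+1}-X_p}\big\}$.
> 4. If nothing has been accepted, accept the first high position at or after $p$.

Cautious rules never accept a zero, so $t\ge\tau$ and the algorithm is online. If $p\le\tau$, steps 1 and 2 have no effect, but we still use $L$, $\sigma$, and $t$ in the analysis.

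### 3.4 Proof of Theorem 3

We begin with a coupling that makes $L$ independent of the high values. Both guarantees then follow by conditioning on $L$.

Let $H_i$ consist of $Y_i$ and the indicator that $i$ is high. Generate all $H_i$, $L_i$, and $L_i'$ independently, where $L_i$ and $L'_i$ have the conditional low distribution of step 1. Define $\tau$ from $H$, and set
$$X_i=\begin{cases}Y_i&i\text{ high},\\ L_i&i<\tau,\\ L_i'&i\text{ low and }i>\tau,\end{cases}\qquad\qquad X_i^*=\begin{cases}Y_i&i\text{ high},\\ L_i&i\text{ low}.\end{cases}$$
Both $X$ and $X^*$ have the input distribution, and $(X,L)$ has the joint distribution produced by the algorithm.

Given $L$ and $\tau=i\le\sigma$, rule $P_i$ sees exactly the distribution for which it was built. The same holds for $Q_\sigma$ given $L$ and $\tau>\sigma$. Hence
$$\mathbb E[Y_t\mid L,\tau=i]\ge\theta u_i\quad(i\le\sigma),\qquad \mathbb E[Y_t\mid L,\tau>\sigma]\ge\theta V_{\sigma+1}. \tag{9}$$
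Optimality of $\tau$ also gives, for every $k$,
$$V=\sum_{i\le k}\Pr[\tau=i]\,u_i+\Pr[\tau>k]\,V_{k+1}. \tag{10}$$

**Robustness.** Condition on the predictor's seed, so that $p=p(X)$ is a stopping time. Let $\mathcal F_i$ be generated by $L$, $L'$, the seeds of the cautious rules, and $H_1,\dots,H_i$. Both $p$ and $t$ are stopping times for this filtration, and $H_{i+1},\dots,H_N$ are independent of $\mathcal F_i$.

Let $B$ be the event that $X_p$ is a low record. There are three cases.

- **$t<p$.** The payoff is $Y_t$.
- **$t\ge p$ and $B$ fails.** Given $\mathcal F_p$, step 4 has expected payoff $\max\{Y_p,V_{p+1}\}$. This is the optimal continuation value, so it is at least $\mathbb E[Y_t\mid\mathcal F_p]$.
- **$B$ holds.** Then $p<\tau\le t$. Given $\mathcal F_p$, steps 3 and 4 have expected payoff at least $V_{p+1}-(1-\theta)V_{p+1}=\theta V_{p+1}$.

Therefore
$$\mathbb E[\mathsf{ALG}(p)\mid L]\ge\mathbb E\big[Y_t\mathbf 1_{B^c}+\theta V_{p+1}\mathbf 1_B\,\big|\,L\big]. \tag{11}$$

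Let $p_0=p(L)$ be the position that the predictor would choose on input $L$. The sequences $X$ and $L$ agree before $\tau$. So $B$ occurs exactly when $p_0<\tau$ and $L_{p_0}$ is a record of $L$, and in that case $p=p_0$.

If $L_{p_0}$ is not a record of $L$, then $B$ cannot occur. By (9), and (10) with $k=\sigma$, the right side of (11) is at least $\theta V$.

If $L_{p_0}$ is a record of $L$, then $p_0\le\sigma$ and $B=\{\tau>p_0\}$. The first part of (9), and (10) with $k=p_0$, again give at least $\theta V$.

**Consistency.** Let $p=o$. If $o<\tau$, then $X_o$ is a low record and the algorithm reaches it. By (6), the expected loss from the coin in step 3 is at most
$$M\cdot\frac{(\theta V_{o+1}-M)^+}{V_{o+1}-M}\le K(V_{o+1}-M).$$
If $o\ge\tau$, then position $o$ is high and is accepted unless $t<o$. In that case the loss is $\max_{j>t}Y_j-Y_t$. Writing $\Lambda_Y$ for the forward regret of $t$ on $Y$, we obtain
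$$\mathsf{OPT}-\mathbb E[\mathsf{ALG}(o)]\le K\,\mathbb E[V_{o+1}-M;\ o<\tau]+\Lambda_Y . \tag{12}$$

The first expectation depends only on the input distribution, so we may evaluate it on $X^*$. Let $M^*$ be the maximum of $X^*$ and $o^*$ its first position. We have $X_j^*\ge L_j$ for all $j$, with equality for $j<\tau$. Thus $o^*<\tau$ implies $o^*=\sigma$, and
$$\mathbb E[V_{o+1}-M;\ o<\tau]\le\mathbb E\big[(V_{\sigma+1}-M^*)^+;\ \tau>\sigma\big]. \tag{13}$$

We split $\Lambda_Y$ according to the rule used. Note that every $L_j$ is at most $L_\sigma\le V_{\sigma+1}$.

- **$\tau\le\sigma$.** Here $V_{\sigma+1}\le V_{\tau+1}\le Y_\tau$, so $M^*=\max_{j\ge\tau}Y_j$. Apply Lemma 3 to $P_\tau$, using the bound $D\le2V-\mathbb EM$ for its sequence. This event contributes at most
$$K\,\mathbb E[2Y_\tau-M^*;\ \tau\le\sigma]. \tag{14}$$

- **$\tau>\sigma$.** Here $(M^*-V_{\sigma+1})^+=(\max_{j>\sigma}Y_j-V_{\sigma+1})^+$. By Lemma 3 for $Q_\sigma$, this event contributes at most
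$$K\,\mathbb E\big[V_{\sigma+1}-(M^*-V_{\sigma+1})^+;\ \tau>\sigma\big]. \tag{15}$$

Adding $K$ times the right side of (13) to (15) gives $K\,\mathbb E[2V_{\sigma+1}-M^*;\ \tau>\sigma]$. Since $\mathbb E[Y_\tau\mid L,\tau>\sigma]=V_{\sigma+1}$, this equals $K\,\mathbb E[2Y_\tau-M^*;\ \tau>\sigma]$. Together with (14), it bounds the right side of (12) by
$$K\,\mathbb E[2Y_\tau-M^*]=K(2V-\mathsf{OPT}).\qquad∎$$

### 3.5 Proof of Theorem 2

Write $\gamma=2w(1-w)$ with $0<w\le1/2$.

**Achievability.** Scale so that $\mathsf{OPT}=1$. Since $V>1/2\ge\gamma$, we may take $\theta=\gamma/V<1$. Theorem 3 gives robustness $\gamma$. Under correct advice, the loss is at most
$$\frac{\gamma^2(2V-1)}{4V(V-\gamma)}=w^2\cdot\frac{(1-w)^2(2V-1)}{V(V-\gamma)} .$$
This is at most $w^2$, because
$$V(V-\gamma)-(1-w)^2(2V-1)=\big(V-(1-w)\big)^2\ge0 .$$

**Pareto-optimality.** By continuity we may assume $w<1/2$. Consider
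$$X_1=1-w,\qquad X_2=\begin{cases}w/\delta&\text{with probability }\delta,\\0&\text{otherwise.}\end{cases} \tag{16}$$
As $\delta\to0$, we have $\mathsf{OPT}\to1$.

Let $s$ be the probability that a $\gamma$-robust algorithm accepts $X_1$ when $p=2$. Robustness requires $w+s(1-2w)\ge\gamma-o(1)$. Since $\gamma-w=w(1-2w)$, this gives $s\ge w-o(1)$. Under correct advice, the expected loss is then at least
$$\delta s\Big(\frac w\delta-(1-w)\Big)\ge w^2-o(1).\qquad∎$$

## 4 Extensions: Other Advice and Noisy Predictors

This section concerns the expected-value objective. We examine which features of the model the frontier depends on, and then treat predictors of known accuracy.

### 4.1 Changing the Advice or the Adversary

**Proposition 2.** *Consider an $\eta$-consistent, $\gamma$-robust algorithm, where $0<\gamma\le1/2$.*

*(i) Suppose the correct advice is an arbitrary function of $(X_1,\dots,X_N)$, and robustness is required for every fixed message. Then still $\eta\le\eta_{\rm EV}(\gamma)$.*

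*(ii) If the algorithm is deterministic, then $\eta\le1-\gamma$.*

*(iii) If robustness is required for position predictions that may depend on all the values, including future ones, then $\eta\le1-\gamma$.*

*Proof.* (i) Repeat the argument for (16), replacing $p=2$ by the message that is correct when $X_2>0$.

(ii) Use (16) with any $w\in(0,\gamma)$. For small $\delta$, robustness forces $s>0$, and hence $s=1$. Thus $\eta\le1-w$. Now let $w\uparrow\gamma$.

(iii) Let $X_1=1$, and let $X_2=1/\delta$ with probability $\delta$ and $0$ otherwise. Let $s_p$ be the probability of accepting $X_1$ under prediction $p$. Then
$$\mathbb E[\mathsf{ALG}(o)]\le(1-\delta)s_1+\delta s_2+1-s_2,$$
$$\mathbb E[\mathsf{ALG}(3-o)]\le(1-\delta)s_2+\delta s_1+1-s_1 .$$
The right sides sum to $2$, while $\mathsf{OPT}=2-\delta$. Let $\delta\to0$. ∎

The line $\eta=1-\gamma$ is attained by tossing a coin between blind trust and the optimal rule without advice. Part (iii) therefore shows that some restriction on wrong predictions is needed to beat that line. By Theorem 3, it is enough that they do not see the future.

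### 4.2 Predictors of Known Accuracy

Suppose a hidden coin, independent of everything else, makes the prediction equal to $o$ with probability $\alpha$. Otherwise the prediction follows an unknown non-anticipating rule.

**Corollary 1.** *For known $\alpha\in[0,1)$, the optimal worst-case ratio between the expected payoff and $\mathsf{OPT}$ is $1/(2-\alpha)$.*

*Proof.* Use the algorithm of Section 3.5 with $w=(1-\alpha)/(2-\alpha)$. By Theorem 3, its robustness covers non-anticipating predictions. Its ratio is therefore at least
$$\alpha(1-w^2)+2(1-\alpha)w(1-w)=(1-w)\big(\alpha+(2-\alpha)w\big)=\frac1{2-\alpha}.$$

For the converse, let $X_1=1-\alpha$, let $X_2=1/\delta$ with probability $\delta$ and $0$ otherwise, and let the uninformed prediction always be $1$. The event $p=2$ contributes at most $\alpha$ to the expected payoff. The event $p=1$ contributes at most $1-\alpha$, whether $X_1$ is accepted or rejected. The expected payoff is thus at most $1$, while $\mathsf{OPT}\to2-\alpha$ as $\delta\to0$. ∎

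## 5 Conclusions and Future Work

We found the exact worst-case value of position advice for a single selection from independent values. For best choice, leaving uniform random order costs exactly $(\sqrt{1/e}-\sqrt{1/e-\gamma})^2$ in consistency, which removes the whole benefit at robustness $1/e$. For expected value, a single predicted position raises consistency from $1/2$ to $3/4$ with no loss in worst-case robustness.

Three questions remain open. Our hard instances use very different distributions at different positions, so the frontiers for i.i.d. values and for randomly ordered independent values are still unknown. Our best-choice guarantee covers fixed predictions, and we have not determined its counterpart for non-anticipating ones. Finally, Algorithm 2 discards the advice once the predicted position has passed, so a predicted optimal set in a matroid or matching would require a different argument.

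## References

Allaart, P. C.; and Islas, J. A. 2016. A sharp lower bound for choosing the maximum of an independent sequence. *Journal of Applied Probability*, 53(4). arXiv:1511.02211.

Bai, T.; Huang, Z.; Lee, C. S.; and Li, D. 2025. Optimal Stopping with a Predicted Prior. arXiv:2511.03289.

Balkanski, E.; Chatzitheodorou, J.; Gkatzelis, V.; and Yang, D. 2026. A Unifying LP Framework for Secretaries with Predictions. arXiv:2612.13514.

Bruss, F. T. 2000. Sum the odds to one and stop. *Annals of Probability*, 28(3): 1384–1391.

Brüstle, J.; Cohen, I. R.; and Leonardi, S. 2026. Prophet Inequality with Conservative Prediction. arXiv:2602.17358.

Buchbinder, N.; Jain, K.; and Singh, M. 2014. Secretary Problems via Linear Programming. *Mathematics of Operations Research*, 39(1): 190–206.

Dütting, P.; Lattanzi, S.; Paes Leme, R.; and Vassilvitskii, S. 2021. Secretaries with Advice. In *Proceedings of EC '21*, 409–429.

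Eberle, F.; and Lindermayr, A. 2026. The Secretary Problem with a Stochastic Precursor. arXiv:2605.22653.

Esfandiari, H.; Hajiaghayi, M.; Lucier, B.; and Mitzenmacher, M. 2020. Prophets, Secretaries, and Maximizing the Probability of Choosing the Best. In *Proceedings of AISTATS*. arXiv:1910.03798.

Har-Peled, S.; Harb, E.; and Livanos, V. 2024. Oracle-Augmented Prophet Inequalities. arXiv:2404.11853.

Hill, T. P. 1983. Prophet inequalities and order selection in optimal stopping problems. *Proceedings of the American Mathematical Society*, 88(1): 131–137.

Kehne, G.; and Kesselheim, T. 2025. Prophet and Secretary at the Same Time. arXiv:2511.09531.

Krengel, U.; and Sucheston, L. 1978. On semiamarts, amarts, and processes with finite value. In *Probability on Banach Spaces*, 197–266.

Nourmohammadi, H.; Cao, Y.; Sun, B.; and Tan, X. 2026. Ordinal Secretaries with Advice.

Samuel-Cahn, E. 1984. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability*, 12(4): 1213–1216.
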